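# Empirical Likelihood Adaptive Kernel Densities with Many Estimated and Misspecified Spline Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical likelihood weights based on a fixed number of correct moments lower the variance of a kernel density estimator by a term of order $1/n$, which is negligible beside the leading term. This paper derives the bias and variance when the moments are estimated from locations with different densities and their number is as large as a small multiple of $n/\log n$, an order that cannot be increased. The moment functions are splines with nonrandom quasi-uniform knots. The densities are bounded away from zero and infinity on a compact interval, but need not be close to each other. For equally spaced knots, under continuity and a mild condition on spatial dependence, an exact limit shows that the weights can reduce the *leading* variance term. For independent locations with smooth densities, known bounds on their differences and a polynomial limit on the number pooled, we find the exact order of the pointwise risk and the number of knots at which it becomes minimax.

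## 1 Introduction

Density estimates are often needed at many locations, each of which supplies a short record. County crop yields are a leading example. An attractive remedy is to keep the local kernel estimator and reweight its observations until they reproduce moments computed from the neighboring locations.

Chen (1997) introduced kernel estimators with Empirical Likelihood (EL) weights (Owen, 2001). The paper that motivates this one, cited as [S], extends them to the Adaptive Kernel Density Estimator (AKDE) of Abramson (1982), and calls the result the ELAK. According to its Theorem 2.1, the weights change the bias by $o(n^{-1})$ and lower the variance by an explicit term of order $n^{-1}$. Oryshchenko and Smith (2019) give fixed-bandwidth expansions for generalized EL and for models with estimated parameters. All these results concern a fixed number of correctly specified moments, and all leave the leading variance, of order $(nh)^{-1}$, unchanged. They do not cover the spatial moments used in [S], which are noisy and come from other densities.

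Parts of this problem have been studied for other targets. Hellerstein and Imbens (1999) treat a fixed number of moments taken from a different population. Chan, Yam and Zhang (2016) and Wang and Peng (2023) obtain root-$n$ limit laws for fixed functionals under slowly growing sets of constraints. For the EL ratio statistic with correct sub-Gaussian constraints, Shen and Xu (2026) allow $o\{(n/\log n)^{2/3}\}$ of them. Y.-C. Chen (2026) studies kernel estimators that reweight the auxiliary sample instead of the local one.

This paper makes three contributions, all for densities bounded above and below on an interval and for nonrandom quasi-uniform knots. First, Theorem 2.1 gives finite-sample expansions of the mean and variance with up to $c_0n/\log n$ spline moments. The moments may be estimated, dependent on the local sample, and wrong by a nonvanishing amount. Second, Theorem 3.1 gives the limiting variance ratio of the ELAK to the AKDE for equally spaced knots, equicontinuous densities and bounded pairwise joint densities. The ratio can be arbitrarily small. Third, for independent locations with smooth densities, Theorem 3.2 determines the order of the risk of an ELAK with an estimated pilot, for every admissible number of knots. It requires known bounds on the differences between densities and a polynomial limit on the number of pooled locations.

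Section 2 contains the general expansions, and Section 3 applies them to spatial moments. Section 4 works out two examples and Section 5 concludes. Proofs are in the appendices.

## 2 Empirical Likelihood Kernel Estimation with Many Moments

For a measure $\mu$ write $\mu\varphi=\int\varphi\,d\mu$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $\|\cdot\|_\infty$ is the supremum.

The data are I.I.D. copies $Z_i=(X_i,\mu_i)$, $i\le n$, of $Z=(X,\mu)$. Here $X\in[0,1]$ has law $P$, and $\mu$ is a random probability measure on $[0,1]$ with mean measure $Q$. The dependence between $X$ and $\mu$ is arbitrary. Auxiliary moments are computed from $\hat Q=n^{-1}\sum_i\mu_i$. Known correct moments correspond to $\mu\equiv P$. Fix $a\in(0,1/2]$ and an integer $s\ge1$.

**(A1)** $P$ and $Q$ have densities $f$ and $\bar f$ with values in $[a,1/a]$.

**(A2)** $V$ is the space of splines of degree $s$ with simple nonrandom knots $0=t_0<\dots<t_m=1$. Each cell $I_j$, with endpoints $t_{j-1}$ and $t_j$, has length in $[a/m,1/(am)]$.

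The EL weights solve
$$
\max\prod_{i=1}^np_i\quad\text{subject to}\quad p_i>0,\qquad\sum_ip_iv(X_i)=\hat Qv\quad(v\in V). \tag{2.1}
$$
They sum to one because $1\in V$. If (2.1) is infeasible, set $p_i=1/n$. Put $T(k)=\sum_ip_ik(X_i)$. The ELAK is $\check f_{el}(x)=T(k)$ with
$$
k(y)=\frac1{h\nu(y)}K\Big(\frac{x-y}{h\nu(y)}\Big), \tag{2.2}
$$
and the AKDE is $\check f(x)=n^{-1}\sum_ik(X_i)$. The choice $\nu\equiv1$ gives Chen's (1997) estimator.

When $\bar f\ne f$, the weights need not be close to $1/n$. The following lemma identifies their population version and bounds it uniformly in $m$.

**Lemma 2.1.** *Under (A1) and (A2) there is a unique strictly positive $u\in V$ with*
$$
\int vf/u=\int v\bar f\qquad(v\in V). \tag{2.3}
$$
*Moreover $C^{-1}\le u\le C$, where $C$ depends only on $a$ and $s$.*

Let $w=1/u$ and $f^*=wf$. Let $\Pi$ be the orthogonal projection onto $V$ in $L^2(w^2f)$, and define
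$$
\rho=k-\Pi k,\qquad\eta=w\rho,\qquad\sigma^2=\operatorname{var}\{\eta(X)+\mu(\Pi k)\}.
$$
Let $H(y,z)$ be the kernel of the orthogonal projection onto $W=wV$ in $L^2(f)$, and put
$$
d(y)=H(y,X)-\mu\{uH(y,\cdot)\},\qquad
\beta=\int\eta(y)\,E\{d(y)^2\}f(y)\,dy-E\{\eta(X)d(X)\}.
$$

**Theorem 2.1.** *Assume (A1) and (A2). There are $c_0,C>0$, depending only on $a$ and $s$, such that the following hold for $n\ge2$, $m\le c_0n/\log n$ and every nonrandom bounded measurable $k$.*

*(i) With probability at least $1-Cn^{-10}$, problem (2.1) is feasible and $C^{-1}\le np_i\le C$ for all $i$.*

*(ii) The mean and variance satisfy*
$$
\Big|ET(k)-\int kf^*-\frac\beta n\Big|\le C\frac{m^2}{n^2}\|\rho\|_1+C\|k\|_\infty n^{-10}, \tag{2.4}
$$
$$
\Big|\operatorname{var}T(k)-\frac{\sigma^2}n\Big|\le C\frac m{n^2}\|\rho\|_2(\sigma+\|\rho\|_2)+C\|k\|_\infty^2n^{-10}. \tag{2.5}
$$

*(iii) We have $|\beta|\le Cm\|\rho\|_1$, and $\beta=0$ if $\mu$ is nonrandom. Furthermore,*
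$$
\Big|\int k(f^*-\bar f)\Big|\le C\|\rho\|_1\inf_{v\in V}\|f/\bar f-v\|_\infty. \tag{2.6}
$$

*These conclusions also hold, with $m=1$, $u=1$ and constants depending also on $V$, if (A2) is replaced by*

**(A2′)** *$V$ is spanned by $1$ and the components of a fixed bounded vector function $g$, with $\Sigma=\operatorname{var}g(X)$ nonsingular and $Qg=Pg$.*

*Conversely, under (A1) and (A2), if $\mu$ is nonrandom and $m\ge4(s+1)a^{-2}n/\log n$, then (2.1) is infeasible with probability tending to one.*

For the kernel (2.2) we use the following condition.

**(A3)** $K$ is a symmetric continuous density with $\sup_z(1+z^2)K(z)<\infty$. The fixed function $\nu$ has values in $[a,1/a]$ and is continuous at $x\in(0,1)$. Also $h\to0$ and $nh\to\infty$.

**Remark 2.1.** Assume (A1), (A2′), (A3) and $\mu\equiv P$. Then $\sigma^2=\operatorname{var}k(X)-c_h^\top\Sigma^{-1}c_h$, where $c_h=\int k(g-Pg)f$. Since $\|\rho\|_1=O(1)$ and $\|\rho\|_2^2=O(h^{-1})$,
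$$
\operatorname{bias}\check f_{el}(x)=\operatorname{bias}\check f(x)+O(n^{-2}),\qquad
\operatorname{var}\check f_{el}(x)=\operatorname{var}\check f(x)-\frac{c_h^\top\Sigma^{-1}c_h}n+O\Big(\frac1{n^2h}\Big).
$$
If $f$ and $g$ are continuous at $x$, then $c_h\to\{g(x)-Pg\}f(x)$. Under these conditions we recover Theorem 2.1 of [S], with its bias remainder improved from $o(n^{-1})$ to $O(n^{-2})$.

**Remark 2.2.** The component $\Pi k$ is estimated entirely from the auxiliary moments, and only $\rho$ is left to the local sample. The identity $\beta=0$ extends a cancellation known for correct moments (Chen, 1997; Oryshchenko and Smith, 2019) to wrong ones.

## 3 Spatially Smoothed Spline Constraints

There are locations $l=0,\dots,L-1$ with densities $f_l$ taking values in $[a,1/a]$. The target is $f=f_0$, and $X_i=X_i(0)$. The vectors $(X_i(l))_{l<L}$ are I.I.D. over $i$. For nonrandom weights $\omega_l\ge0$ that sum to one, let $\mu_i$ put mass $\omega_l$ at $X_i(l)$. Then $\hat Qv$ is the spatial moment of [S], and $\bar f=\sum_l\omega_lf_l$. The number of locations, the weights and the neighboring densities may change with $n$.

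### Spacing of the knots

The relevant quantity is the number of knots per bandwidth.

**Theorem 3.1.** *Assume (A3), with $f$ fixed, equally spaced knots, $m\to\infty$ and $m\le c_0n/\log n$. Suppose that, uniformly in $n$, the $f_l$ are equicontinuous at $x$ and the pairs $(X_i(l),X_i(l'))$, $l\ne l'$, have joint densities bounded by $1/a$. Suppose also that*
$$
\frac{\bar f(x)}{f(x)}\to r,\qquad\sum_l\omega_l^2\frac{f_l(x)}{f(x)}\to\chi,\qquad mh\nu(x)\to\kappa\in[0,\infty].
$$
*If $0<\kappa<\infty$, suppose that $mx-\lfloor mx\rfloor\to\tau$, and let $K^\circ$ be the $L^2(\mathbb R)$ projection of $K$ onto the splines of degree $s$ with knots $(j-\tau)/\kappa$, $j\in\mathbb Z$. Put $K^\circ=0$ if $\kappa=0$, and $K^\circ=K$ if $\kappa=\infty$. Then*
$$
\frac{\operatorname{var}\check f_{el}(x)}{\operatorname{var}\check f(x)}\longrightarrow r^2(1-\gamma)+\chi\gamma,\qquad\gamma=\frac{\|K^\circ\|_2^2}{\|K\|_2^2}. \tag{3.1}
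$$

**Remark 3.1.** If the densities agree at $x$, then $r=1$ and $\chi=\lim\sum\omega_l^2$. The limit equals one when $\kappa=0$. For every $\kappa>0$ we have $\gamma>0$, because $K$ has a positive inner product with some B-spline. The gain is then of first order whenever $\chi<1$, even with dependence between locations. If $r\ne1$, Theorem 2.1 shows that a large $\kappa$ also pulls the mean toward $\bar f(x)$, so the neighborhood must be chosen with the bias in mind.

### Size of the neighborhood

Now let the locations be independent, and let $0=D_0\le D_1\le\dots\le D_{L-1}$ be given. Let $\mathcal F$ consist of all families of densities $(f_l)$ such that $1/2\le f_l\le2$, the first four derivatives of each $f_l$ are continuous and bounded by one in absolute value, and $\|f_l-f_0\|_\infty\le D_l$. Define
$$
J=\max\{1\le j\le L:D_{j-1}\le(nj)^{-4/9}\},\qquad h=(nJ)^{-1/9}.
$$
Use weights with $\omega_l\le1/(aJ)$ for $l<J$ and $\omega_l=0$ otherwise.

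Let $K\in C^{\max(4,s+1)}(\mathbb R)$ be a symmetric density supported on $[-1,1]$, and write $K_h=K(\cdot/h)/h$. The pilot $\tilde f(y)$ is $\hat Q\{K_h(y-\cdot)\}$, truncated to $[1/2,2]$. Let $\tilde f_{el}$ be the ELAK with $\nu=\tilde f^{-1/2}$. No sample splitting is used.

**Theorem 3.2.** *Fix $x\in(0,1)$. Assume (A2), $m\le c_0n/\log n$ and $J\le n^{8(s+1)/(s+10)}$. For all large $n$,*
$$
\sup_{\mathcal F}E\{\tilde f_{el}(x)-f(x)\}^2\asymp(nJ)^{-8/9}\Big\{1+\frac J{(1+mh)^{2s+2}}\Big\}, \tag{3.2}
$$
$$
\inf_{\hat f}\sup_{\mathcal F}E\{\hat f(x)-f(x)\}^2\ge c\,(nJ)^{-8/9}. \tag{3.3}
$$
*The infimum is over all estimators based on all $nL$ observations. The constants depend only on $a,s,K,x$. Hence, when $J\to\infty$, the estimator attains the rate in (3.3) if and only if $m\gtrsim h^{-1}J^{1/(2s+2)}$.*

**Remark 3.2.** The bound on $J$ is equivalent to $J\le(nh)^{s+1}$. It gives $h^{-1}J^{1/(2s+2)}\le n(nh)^{-1/2}=o(n/\log n)$, so the required number of knots is always admissible. The lower bound (3.3) uses a standard argument, and its rate is also available by pooling the raw data. The new statement is (3.2), which concerns a mixture of only $n$ nonnegative kernels centered at the local observations.

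## 4 Examples

Take the Gaussian kernel and linear splines in Theorem 3.1. Linear interpolation and Wirtinger's inequality give
$$
1-\gamma\le\frac{\|K''\|_2^2}{(\pi\kappa)^4\|K\|_2^2}=\frac3{4(\pi\kappa)^4}.
$$
Suppose ten equally weighted locations share one density and the knots are one local bandwidth apart. The limiting variance ratio is then between $0.100$ and $0.107$. With a fixed number of exactly known moments, it is one.

Next, place $L=n^2$ independent locations on a regular grid in the unit square, and let $D_l$ be the distance to the target. Then $J\asymp n^{10/17}$. By Theorem 3.2, linear splines with $m\asymp n^{11/34}$ give the minimax risk $n^{-24/17}$. The rate for one location alone is $n^{-8/9}$.

## 5 Concluding remarks

The second-order character of the EL gain in earlier work comes from holding the number of moments fixed. Once the knots resolve the kernel, spatial moments affect the leading variance and can improve the rate of convergence. The results here do not cover unbounded supports, knots at sample quantiles, or data-driven selection of the neighborhood.

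## Appendices

The constants $c,C$, including those in $O(\cdot)$, have the dependence allowed in the statement being proved. Bounds between functions are pointwise. We use the following standard facts under (A2); see de Boor (2001).

**(B1)** The B-splines $B_1,\dots,B_{m+s}$ are nonnegative, sum to one and form a basis of $V$. The support of $B_i$ consists of the cells $I_j$ with $i-s\le j\le i$.

**(B2)** If $v=\sum c_iB_i$, then $|c_i|\le C\sup_{I_j}|v|$ for each such cell. On every cell, $\sup_{I_j}|v|\le Cm\int_{I_j}|v|$ and $\sup_{I_j}|v'|\le Cm\sup_{I_j}|v|$.

**(B3)** For $\varphi\in C^{s+1}$ there is $v\in V$ such that, on each $I_j$, the error $|\varphi-v|$ is at most $Cm^{-s-1}$ times the supremum of $|\varphi^{(s+1)}|$ within distance $C/m$ of $I_j$.

Let $\varpi$ be a weight with $c\le\varpi\le C$. By (B1) and (B2), the matrix $(m\int B_iB_j\varpi)$ is banded with spectrum bounded above and below. The entries of the inverse of such a matrix decay geometrically off the diagonal, with constants depending only on the band width and the spectral bounds (Demko, Moss and Smith, 1984). Hence the kernel of the projection onto $V$ in $L^2(\varpi)$ is bounded in absolute value by
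$$
Cm\,e(y,z)^5,\qquad e(y,z)=\exp(-\lambda m|y-z|), \tag{A.1}
$$
for a constant $\lambda>0$. In particular, these projections are uniformly bounded in $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Such stability is also the basis of Huang's (2003) analysis of spline regression.

### Proof of Lemma 2.1

The existence argument is familiar from Burg entropy estimation (Borwein and Lewis, 1993). The functional $F(v)=\int f\log v-\int v\bar f$ is upper semicontinuous on $\{v\in V:v\ge0\}$ and tends to $-\infty$ as $\|v\|_\infty\to\infty$. It therefore has a maximizer $u$, with $F(u)\ge F(1)=-1$.

Letting $t\downarrow0$ in $\{F(u+t)-F(u)\}/t\le0$ gives $\int f/u\le1$. As $u$ is Lipschitz, it has no zero in $[0,1]$. Thus $u$ is an interior maximizer and (2.3) holds. If $u_1,u_2$ are two positive solutions, testing with $v=u_1-u_2$ gives $\int(u_1-u_2)^2f/(u_1u_2)=0$.

Testing (2.3) with the sum of the B-splines that do not vanish on $I_j$ gives
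$$
\int_{I_j}1/u\le C/m. \tag{A.2}
$$
The upper bound uses an exponentially weighted test function, as in weighted energy estimates. Write $u=\sum c_iB_i$ and $U_j=\sup_{I_j}u$. Fix $j_0$ and $t\in(0,1]$, put $\theta_i=\exp(-t|i-j_0|)$, and let $v=\sum\theta_ic_iB_i$. By (B2), $|v-\theta_ju|\le Ct\theta_jU_j$ on $I_j$. With (B2) and (A.2), this gives
$$
m\int v\bar f\ge(c-Ct)\sum_j\theta_jU_j,\qquad m\int vf/u\le C\sum_j\theta_j+Ct\sum_j\theta_jU_j.
$$
The two left sides are equal. Taking $t$ to be a small constant yields $U_{j_0}\le C\sum_j\theta_j\le C$.

Consequently $|u'|\le Cm$. If the minimum $u_0$ of $u$ is attained in the closure of $I_j$, then
$$
\int_{I_j}\frac1u\ge\int_0^{a/(2m)}\frac{dz}{u_0+Cmz}=\frac1{Cm}\log\Big(1+\frac{Ca}{2u_0}\Big).
$$
Comparison with (A.2) gives $u_0\ge c$. ∎

### Proof of Theorem 2.1

Put $\varepsilon=m/n$. We have $1\in W$ and $P(\eta v)=0$ for $v\in W$. Hence $P\eta=0$ and, by (2.3), $Q(\Pi k)=\int kf^*$. The kernel $H$ is $w(y)w(z)$ times the kernel of $\Pi$, so it obeys (A.1). Under (A2′) these facts hold trivially, with one cell and $u=1$.

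Let $d_i\in W$ be the function $d$ computed from $Z_i$. By (2.3) and (A.1),
$$
Ed_i(y)=0,\qquad|d_i|\le Cm,\qquad E|d_i(y)|\le C. \tag{A.3}
$$
We compare the full problem with the problem that omits $Z_1$. Write
$$
P_n\varphi=\frac1n\sum_{i\ge1}\varphi(X_i),\qquad P_-\varphi=\frac1n\sum_{i\ge2}\varphi(X_i),\qquad S=\frac1n\sum_{i\ge2}d_i.
$$
Define the operator $H\varphi(y)=P\{H(y,\cdot)\varphi\}$. Define $H_n$ and $H_-$ likewise from $P_n$ and $P_-$, and put $G=H_--H$. All these operators take values in $W$, and $H$ is the identity on $W$.

**Step 1: local bounds.** On each cell choose a basis $\mathcal A_j$ of $V|_{I_j}$ and a basis $\mathcal B_j$ of the span of products of three elements of $W|_{I_j}$. Extend the basis functions by zero. Choose the bases so that their members are bounded by $C$, and the coefficients of any function in the span are at most $C$ times its supremum on $I_j$. Under (A2), take $z^r$, $r\le s$, and $w^3z^r$, $r\le3s$, where $z$ maps $I_j$ affinely onto $[0,1]$. Under (A2′), any bases will do.

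Define
$$
\xi_j=\sqrt\varepsilon+\varepsilon\sum_{\varphi\in\mathcal B_j}\Big|\sum_{i\ge2}\{\varphi(X_i)-P\varphi\}\Big|+\varepsilon\sum_{\varphi\in\mathcal A_j}\Big|\sum_{i\ge2}(\mu_i-Q)\varphi\Big|,
$$
$$
M(y)=\sum_je(y,t_j)\xi_j,\qquad N(y)=e(y,X_1)+\mu_1e(y,\cdot).
$$
Then $M$ is independent of $Z_1$ and $M\ge c\sqrt\varepsilon$. Also
$$
|d_1|\le CmN,\qquad N\le2,\qquad\sum_jN(t_j)\le C,\qquad EN(y)\le C/m. \tag{A.4}
$$

The centered summands in $\xi_j$ are bounded and have variance at most $C/m$; for the second sum use $(\mu\varphi)^2\le\mu(\varphi^2)$. Thus $E\xi_j^4\le C\varepsilon^2$. Changing one observation changes $\xi_j$ by $O(\varepsilon)$, so for any $i,i'$,
$$
\sup_yE\{M(y)^4\mid Z_1,Z_i,Z_{i'}\}\le C\varepsilon^2. \tag{A.5}
$$
Let $\mathcal E=\{\|M\|_\infty\le c_1\}$, where the small constant $c_1\le1$ is fixed in Steps 2 and 3. This event is independent of $Z_1$. For $c_0$ small enough, Bernstein's inequality gives
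$$
\Pr(\mathcal E^c)\le Cm\exp(-c/\varepsilon)\le Cn^{-14}. \tag{A.6}
$$

Call a positive function $A$ an *envelope* if $A(z)\le A(y)e(y,z)^{-4}$ for all $y,z$. A positive constant times a product of at most four factors $M$ or $N$ is an envelope. On $\mathcal E$, for $\hat H\in\{H_n,H_-\}$ and any envelope $A$, possibly random:

* **(a)** $|S|+|d_1|/n\le CM$.
* **(b)** If $|\varphi|\le A$, then $|\hat H\varphi|+|H\varphi|\le CA$.
* **(c)** If in addition $\varphi$ is an element of $W$ or a product of two such elements, then $|(\hat H-H)\varphi|\le CAM$.

To see this, let $\hat P\in\{P_n,P_-\}$. For $\varphi$ in the span of $\mathcal B_j$,
$$
|(\hat P-P)\varphi|\le Cm^{-1}\xi_j\|\varphi\|_\infty,
$$
because the first observation contributes only $O(\|\varphi\|_\infty/n)$. Apply this to $H(y,\cdot)\varphi1_{I_j}$ and sum over $j$, using (A.1), to get (c). The same summation for $H(y,\cdot)1_{I_j}$, and for $uH(y,\cdot)1_{I_j}$ in the span of $\mathcal A_j$, gives (a). Finally $m\hat P(I_j)\le C(1+\xi_j)$, so $|\hat H\varphi|\le CA(1+M)$, which gives (b).

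**Step 2: the weights.** Work on $\mathcal E$ and let $\psi(t)=t/(1+t)$. We solve
$$
H_n\psi(\delta)=S+d_1/n,\qquad H_-\psi(\delta_-)=S \tag{A.7}
$$
in $W$. Each equation has the form $\hat H\psi(v)=\hat d$, or equivalently
$$
v=\hat d-(\hat H-H)v+\hat H\{v^2/(1+v)\}. \tag{A.8}
$$
Let $C_1$ be the constant in (a). On the set $\{v\in W:|v|\le2C_1M\}$, the right side of (A.8) is bounded by $C_1M+CM^2$. By (b) and (c), it is Lipschitz in the supremum norm with constant $Cc_1$. For small $c_1$ it is a contraction of this set into itself.

The fixed points $\delta$ and $\delta_-$ are $O(M)$ and bounded by $1/2$, and $\delta_-$ does not depend on $Z_1$. Substituting them in (A.8), and using $|d_1|/n\le CM^2$, gives
$$
\delta=S+O(M^2),\qquad\delta_-=S+O(M^2).
$$
A second substitution gives
$$
\delta_-=S-GS+H(S^2)+O(M^3). \tag{A.9}
$$

Put $\hat u=u(1+\delta)\in V$ and $p_i=1/\{n\hat u(X_i)\}$. The $L^2(f)$ inner product of the first equation in (A.7) with $wv$, for $v\in V$, reads $P_n\{wv\psi(\delta)\}=P_n(wv)-\hat Qv$. That is, $\sum p_iv(X_i)=\hat Qv$. For any other feasible $p'$,
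$$
\frac1n\sum_i\frac{p_i'}{p_i}=\sum_ip'_i\hat u(X_i)=\hat Q\hat u=\sum_ip_i\hat u(X_i)=1.
$$
By the arithmetic–geometric mean inequality, $p$ is the unique solution of (2.1). This proves (i).

**Step 3: the effect of one observation.** On $\mathcal E$, let $\Delta=\delta-\delta_-$ and
$$
\Gamma=\psi(\delta)-\psi(\delta_-)=\frac\Delta{(1+\delta)(1+\delta_-)}=\Delta\{1-2S+O(M^2)\}.
$$
Subtracting the equations in (A.7) gives
$$
\Delta=n^{-1}\{d_1-H(\cdot,X_1)\psi(\delta(X_1))\}-G\Delta-H_-(\Gamma-\Delta). \tag{A.10}
$$
The first term is $O(\varepsilon N)$. Let $\alpha=\sup|\Delta|/N$, which is finite. By (b) and (c), $\alpha\le C\varepsilon+Cc_1\alpha$. For small $c_1$ this gives $\Delta=O(\varepsilon N)$.

Note that $|H(y,X_1)|M(X_1)^j\le CmN(y)M(y)^j$ for $j=1,2$. Successive substitutions in (A.10), using (b) and (c), now yield
$$
\Delta=d_1/n+O(\varepsilon NM),\qquad\Gamma-\Delta=-2Sd_1/n+O(\varepsilon NM^2), \tag{A.11}
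$$
$$
\Delta=n^{-1}\{d_1-H(\cdot,X_1)S(X_1)-Gd_1+2H(Sd_1)\}+O(\varepsilon NM^2). \tag{A.12}
$$

**Step 4: the variance.** Let $\ell(Z)=\eta(X)+(\mu-Q)(\Pi k)$, which has mean zero and variance $\sigma^2$. Define the symmetric statistic $R$ by
$$
T(k)=\int kf^*+\frac1n\sum_i\ell(Z_i)-R.
$$
Always $|R|\le C\|k\|_\infty$. On $\mathcal E$, we have $T(k)=\hat Q(\Pi k)+P_n\{\eta/(1+\delta)\}$, so that $R=P_n\{\eta\psi(\delta)\}$.

Let $R_-=P_-\{\eta\psi(\delta_-)\}$ on $\mathcal E$ and $R_-=0$ otherwise, and put $Y=R-R_-$. The Efron–Stein inequality states that $\operatorname{var}R\le\sum_iE(R-R_i)^2$ whenever $R_i$ does not depend on $Z_i$ (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). Since $R_-$ does not depend on $Z_1$, symmetry gives $\operatorname{var}R\le nEY^2$. The covariance of $R$ with the linear term is $E\{\ell(Z_1)Y\}$. Therefore
$$
|\operatorname{var}T(k)-\sigma^2/n|\le nEY^2+2\sigma\big[E\{E(Y\mid Z_1)^2\}\big]^{1/2}. \tag{A.13}
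$$
On $\mathcal E$,
$$
Y=n^{-1}\eta(X_1)\psi(\delta(X_1))+P_-(\eta\Delta)+P_-\{\eta(\Gamma-\Delta)\}. \tag{A.14}
$$

Define
$$
\zeta_j=\sum_{\varphi\in\mathcal A_j}\Big|\frac1n\sum_{i\ge2}\{(\eta w\varphi)(X_i)-P(\eta w\varphi)\}\Big|,\qquad U=\sum_j\|\eta1_{I_j}\|_2N(t_j).
$$
Since $\eta$ is orthogonal to $W$, every $v\in W$ satisfies $|P_-(\eta v)|\le C\sum_j\zeta_j\sup_{I_j}|v|$. Also $E\zeta_j^2\le C\|\eta1_{I_j}\|_2^2/n$. By Cauchy–Schwarz and (A.4),
$$
\int|\eta|N\le Cm^{-1/2}U,\qquad\int\eta^2N^2\le CU^2,\qquad EU^2\le C\|\eta\|_2^2/m. \tag{A.15}
$$

From (A.14), on $\mathcal E$,
$$
|Y|\le C\Big\{n^{-1}|\eta(X_1)|M(X_1)+\varepsilon\sum_j\zeta_jN(t_j)+\varepsilon P_-(|\eta|NM)\Big\}.
$$
Expand the square of the last average as a double sum and apply (A.5). This gives
$$
\begin{aligned}
E(Y^21_{\mathcal E}\mid Z_1)&\le C\Big[\frac{\varepsilon\eta(X_1)^2}{n^2}+\frac{\varepsilon^2U^2}n+\varepsilon^3\Big\{\Big(\int|\eta|N\Big)^2+\frac1n\int\eta^2N^2\Big\}\Big]\\
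&\le C\varepsilon n^{-2}\{\eta(X_1)^2+mU^2\}.
\end{aligned}\tag{A.16}
$$

For the conditional mean, (A.11) gives $Y=Y_1+Y_2$ on $\mathcal E$, where
$$
Y_1=n^{-1}\{\eta(X_1)S(X_1)+P_-(\eta d_1)-2P_-(\eta d_1S)\},
$$
$$
|Y_2|\le C\Big\{n^{-1}|\eta(X_1)|M(X_1)^2+\varepsilon\sum_j\zeta_jN(t_j)M(t_j)+\varepsilon P_-(|\eta|NM^2)\Big\}.
$$
The variable $Y_1$ is defined everywhere and bounded by $Cn\|k\|_\infty$. Given $Z_1$, its first two terms have mean zero. In the double sum $P_-(\eta d_1S)$, only the diagonal terms have nonzero mean. Thus $|E(Y_1\mid Z_1)|\le C\varepsilon^2\int|\eta|N$. Using (A.5), (A.6) and (A.15),
$$
\begin{aligned}
|E(Y\mid Z_1)|&\le C\Big\{\frac\varepsilon n|\eta(X_1)|+\frac{\varepsilon^{3/2}}{\sqrt n}U+\varepsilon^2\int|\eta|N+\|k\|_\infty n^{-13}\Big\}\\
&\le C\frac\varepsilon n\{|\eta(X_1)|+\sqrt m\,U\}+C\|k\|_\infty n^{-13}.
\end{aligned}\tag{A.17}
$$
Insert (A.15)–(A.17) in (A.13). Since $E(Y^21_{\mathcal E^c})\le C\|k\|_\infty^2n^{-14}$ and $\sigma\le C\|k\|_\infty$, we obtain (2.5).

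**Step 5: the bias.** By symmetry, the bound $0\le np_1\le n$ and (A.6),
$$
ET(k)-\int kf^*=E\Big\{1_{\mathcal E}\frac{\eta(X_1)}{1+\delta(X_1)}\Big\}+O(\|k\|_\infty n^{-13}).
$$
Independence and orthogonality give $E[1_{\mathcal E}\eta(X_1)\{1-\delta_-(X_1)\}]=0$. On $\mathcal E$, equations (A.9), (A.11) and (A.12) give
$$
\frac1{1+\delta}-(1-\delta_-)=-\Delta+(\delta_-+\Delta)^2-\delta^3+O(M^4)=-\frac{d_1}n+S^2+\Xi+O(M^4),
$$
where
$$
\Xi=n^{-1}\{H(\cdot,X_1)S(X_1)+Gd_1-2H(Sd_1)+2Sd_1\}+\{2S\cdot H(S^2)-2S\cdot GS-S^3\}.
$$
The terms $d_1/n$, $S^2$ and $\Xi$ are defined everywhere and are $O(n^3)$. Removing the indicator from their contributions therefore costs $O(\|k\|_\infty n^{-11})$.

We claim that $E\{\Xi(y)\mid Z_1\}=O(\varepsilon^2)$ uniformly in $y$. Write
$$
G=\frac1n\sum_{i\ge2}G_i-\frac Hn,\qquad G_i\varphi=H(\cdot,X_i)\varphi(X_i)-H\varphi,
$$
so that each $G_i$ is centered. The first group in $\Xi$ has conditional mean $-d_1/n^2=O(\varepsilon^2)$.

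In the second group, the part $-H/n$ of $G$ contributes $2ES^2/n=O(\varepsilon^2)$. What remains consists of triple sums of centered factors, divided by $n^3$. A summand has mean zero unless its three indices coincide. In that case its mean is $O(m^2)$, by (A.3) and $|G_id_i|\le Cm^2$. The total is $O(m^2/n^2)$, which proves the claim.

Finally, $ES(y)^2=Ed(y)^2/n+O(\varepsilon^2)$ and $EM(y)^4=O(\varepsilon^2)$. Set $y=X_1$, multiply by $\eta(X_1)$ and take expectations to obtain (2.4).

**Step 6: the remaining claims.** The bound on $\beta$ follows from (A.3). If $\mu\equiv Q$, then $d(y)=H(y,X)-1$. Hence $Ed(y)^2=H(y,y)-1$ and $d(X)=H(X,X)-1$, so $\beta=0$.

Equation (2.3) can be written as $\int v(f/\bar f-u)\bar f/u=0$. Thus
$$
u\text{ is the orthogonal projection of }f/\bar f\text{ onto }V\text{ in }L^2(\bar f/u). \tag{A.18}
$$
This projection is bounded in the supremum norm, and $f^*-\bar f=(\bar f/u)(f/\bar f-u)$. Therefore $\|f^*-\bar f\|_\infty\le C\inf_{v\in V}\|f/\bar f-v\|_\infty$. By (2.3), $\int k(f^*-\bar f)=\int\rho(f^*-\bar f)$, and (2.6) follows.

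For the converse, choose at least $m/(s+1)$ B-splines whose supports have disjoint interiors. Each support has $P$-probability at most $(\log n)/(4n)$, so it contains no $X_i$ with probability at least $n^{-1/2}$. These events are pairwise negatively correlated, since $(1-p-p')^n\le(1-p)^n(1-p')^n$. The number of empty supports thus has a diverging mean and a variance no larger than its mean. With probability tending to one, some $B_j$ vanishes at every $X_i$ although $QB_j>0$. ∎

### Proof of Theorem 3.1

Put $b=h\nu(x)$. For a function $\varphi$ on $[0,1]$, extended by zero, let $\varphi^\flat(z)=b\varphi(x+bz)$. By dominated convergence, $k^\flat\to K$ in $L^1$ and $L^2$. Hence $\|k\|_1=O(1)$ and
$$
nb\operatorname{var}\check f(x)\to f(x)\|K\|_2^2.
$$
By (A.18), (A.1), equicontinuity and $m\to\infty$, we have $w(y_n)\to r$ whenever $y_n\to x$.

We next show that $(\Pi k)^\flat\to K^\circ$ in $L^2$. If $\kappa=0$, then $b\|\Pi k\|_2^2\le Cmb\|k\|_1^2\to0$. If $\kappa=\infty$, approximate $K$ in $L^2$ by a smooth function of compact support. Then (B3) and the $L^2$ bound on $\Pi$ give $b\|\rho\|_2^2\to0$.

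If $0<\kappa<\infty$, use the coordinate $z=my-\lfloor mx\rfloor$, in which the knots are integers. Let $\Omega_n$ be the image of $[0,1]$. Let $k_n$, $q_n$ and $\varpi_n$ be $k/m$, $\Pi k/m$ and $w^2f$ in this coordinate, extended by zero. Then $k_n\to k_\infty=\kappa^{-1}K\{(\cdot-\tau)/\kappa\}$ in $L^2$, and $\varpi_n\to\varpi_\infty=r^2f(x)$ pointwise and boundedly.

Let $q_\infty$ be the $L^2(\mathbb R)$ projection of $k_\infty$ onto the splines with integer knots. Expanding in cardinal B-splines, extend the restriction of $q_n-q_\infty$ to $\Omega_n$ to such a spline $v_n$ on $\mathbb R$, with $\|v_n\|_2\le C\|v_n1_{\Omega_n}\|_2$. The two orthogonality relations give
$$
c\|v_n\|_2^2\le\int v_n^2\varpi_n=\int\{(k_n-q_\infty)\varpi_n-(k_\infty-q_\infty)\varpi_\infty\}v_n=o(1)\|v_n\|_2.
$$
So $q_n\to q_\infty$ in $L^2$. Changing coordinates back proves the assertion.

In $\sigma^2$, the bound on the joint densities shows that covariances between distinct locations sum to $O\{(\|\eta\|_1+\|\Pi k\|_1)^2\}=O(1)$. Therefore
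$$
\sigma^2=\int w^2\rho^2f+2\omega_0\int w\rho(\Pi k)f+\int(\Pi k)^2\sum_l\omega_l^2f_l+O(1).
$$
Since $K-K^\circ$ is orthogonal to $K^\circ$,
$$
b\sigma^2\to f(x)\{r^2\|K-K^\circ\|_2^2+\chi\|K^\circ\|_2^2\}.
$$
The error in (2.5) is $o\{(nb)^{-1}\}$, and (3.1) follows. ∎

### Proof of Theorem 3.2

We use the relations $(nJh)^{-1}=h^8$, $D_{J-1}\le h^4$ and $1\le J\le(nh)^{s+1}$. In particular, $h^{-2}n^{-10}\le h^8$ and $\|\bar f-f\|_\infty\le h^4$. Put $\Lambda=(1+mh)^{-s-1}$.

**Step 1: removing the pilot.** Let $\Psi(z,t)=\sqrt tK(z\sqrt t)$ for $1/2\le t\le2$, and let $f_h=K_h*f$ near $x$. Define the nonrandom function
$$
k(y)=h^{-1}\Psi\{(y-x)/h,f_h(y)\}\,1(|y-x|\le2h).
$$
Since $\Psi$ is Lipschitz in $t$, on the event of Theorem 2.1(i) we have
$$
|\tilde f_{el}(x)-T(k)|\le\frac C{nh}\sum_i1(|X_i-x|\le2h)\,|\tilde f(X_i)-f_h(X_i)|.
$$
Near $x$, the untruncated pilot has mean $f_h+O(h^4)$ and variance $O(h^8)$. Changing two local observations changes it by $O\{(nJh)^{-1}\}$. Truncation only brings it closer to $f_h$. Hence $E[\{\tilde f(y)-f_h(y)\}^2\mid X_i,X_{i'}]\le Ch^8$, uniformly for $|y-x|\le2h$. Expanding the square gives
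$$
E\{\tilde f_{el}(x)-T(k)\}^2\le Ch^8\frac{n^2h^2+nh}{n^2h^2}+Ch^{-2}n^{-10}\le Ch^8. \tag{A.19}
$$

**Step 2: the smoothing bias.** We use the variable-bandwidth expansion of Hall (1990), which can be checked directly here. For $r\in\{2,4\}$, expand $t\mapsto\varphi(x+t)\Psi\{z,f_h(x+t)\}$ about zero, set $t=hz$ and integrate over $z$. Since $\int z^j\Psi(z,t)\,dz=t^{-j/2}\int z^jK$,
$$
\int k\varphi=\sum_{j<r}\frac{h^j}{j!}\Big(\int z^jK\Big)(\varphi f_h^{-j/2})^{(j)}(x)+O(h^r\|\varphi\|_{C^r}),
$$
where the norm is taken near $x$. With $\varphi=f_h$ and $r=4$, this is $f_h(x)+O(h^4)$. With $\varphi=f-f_h$ and $r=2$, it is $f(x)-f_h(x)+O(h^4)$, because $\|f-f_h\|_{C^2}=O(h^2)$. Thus
$$
\int k\bar f=f(x)+O(h^4). \tag{A.20}
$$

**Step 3: the residual.** We show that
$$
\|\rho\|_1\le C\Lambda,\qquad\|\rho\|_2^2\asymp\Lambda^2/h. \tag{A.21}
$$
Near $x$ we have $h^jf_h^{(j)}=O(h)$ for $1\le j\le s+1$. Hence $hk(x+h\,\cdot)-\Psi\{\cdot,f(x)\}\to0$ in $C^{s+1}$, uniformly over $\mathcal F$. It follows that $|k^{(s+1)}|\le Ch^{-s-2}$ everywhere. Since $K^{(s+1)}\not\equiv0$, also $|k^{(s+1)}|\ge ch^{-s-2}$ on an interval of length $ch$.

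The upper bounds in (A.21) follow from the boundedness of $\Pi$ when $mh\le1$, and from that boundedness together with (B3) when $mh>1$.

For the lower bound, the interval just found contains at least $ch/\ell$ disjoint knot-free subintervals of length $\ell=c'\min(h,1/m)$. On each of them $\rho^{(s+1)}=k^{(s+1)}$. Every difference of $\rho$ of order $s+1$ and step $\ell/(s+2)$ inside a subinterval therefore has size at least $c\ell^{s+1}h^{-s-2}$. Squaring and integrating over the starting point shows that each subinterval contributes at least $c\ell^{2s+3}h^{-2s-4}$ to $\|\rho\|_2^2$. Summation proves (A.21).

**Step 4: the risk of $T(k)$.** By independence,
$$
\sigma^2=\operatorname{var}\{(\eta+\omega_0\Pi k)(X)\}+\sum_{l\ge1}\omega_l^2\operatorname{var}\{\Pi k(X(l))\}\le C(\|\rho\|_2^2+\|k\|_2^2/J).
$$
The covariance of $(\eta+\omega_0\Pi k)(X)$ with $(w^2\rho)(X)$ equals $\int w^3\rho^2f$. By Cauchy–Schwarz, $\sigma\ge c\|\rho\|_2$. Since $m/n\to0$, (2.5) and (A.21) yield
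$$
ch^8J\Lambda^2-Ch^8\le\operatorname{var}T(k)\le Ch^8(1+J\Lambda^2). \tag{A.22}
$$
By (2.4), Theorem 2.1(iii) with $v=1$, and (A.20),
$$
|ET(k)-f(x)|\le C(h^4+\Lambda m/n).
$$
If $(mh)^2\le nh$, then $(\Lambda m/n)^2\le\Lambda^2/(nh)=h^8J\Lambda^2$. Otherwise,
$$
(\Lambda m/n)^2\le(mh)^{-2s}(nh)^{-2}\le(nh)^{-s-2}\le h^8.
$$
Together with (A.19) and (A.22), this proves the upper bound in (3.2). Those two displays also show that the risk of $\tilde f_{el}(x)$ is at least $ch^8J\Lambda^2-Ch^8$. A suitable convex combination of this bound with (3.3) gives the lower bound in (3.2).

**Step 5: the minimax bound.** Choose a smooth compactly supported $\varphi$ with $\int\varphi=0$ and $\varphi(0)=\|\varphi\|_\infty=1$. Let $t=ch^4$, with $c\le1/2$ small. Compare the family $f_l\equiv1$ with the family
$$
f_l(y)=1+(t-D_l)_+\,\varphi\{(y-x)/h\}.
$$
Both belong to $\mathcal F$ for large $n$. If $J<L$, then $D_J>\{n(J+1)\}^{-4/9}\ge t$. So the two families differ at no more than $J$ locations, and the Kullback–Leibler divergence between the two experiments is at most $CnJt^2h\le C$. Their target values differ by $t$.

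When two hypotheses have bounded divergence, the larger error probability of any test between them is bounded away from zero (Tsybakov, 2009, Theorem 2.2). The maximal risk of every estimator is therefore at least $ct^2$, which is (3.3). ∎

## References

[S] Manuscript on empirical likelihood adaptive kernel estimation of spatially dependent densities, with an application to Iowa corn yields.

Abramson, I. S. (1982). On bandwidth variation in kernel estimates: a square root law. *Ann. Statist.* 10, 1217–1223.

Borwein, J. M. and Lewis, A. S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM J. Optim.* 3, 248–267.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Stat. Soc. B* 78, 673–700.

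Chen, S. X. (1997). Empirical likelihood-based kernel density estimation. *Austral. J. Statist.* 39, 47–56.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43, 491–499.

Hall, P. (1990). On the bias of variable bandwidth curve estimators. *Biometrika* 77, 529–535.

Hellerstein, J. K. and Imbens, G. W. (1999). Imposing moment restrictions from auxiliary data by weighting. *Rev. Econ. Stat.* 81, 1–14.

Huang, J. Z. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* 31, 1600–1635.

Oryshchenko, V. and Smith, R. J. (2019). Improved density and distribution function estimation. *Electron. J. Stat.* 13. arXiv:1711.04793.

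Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, S. and Peng, H. (2023). Easy maximum empirical likelihood estimation of linear functionals of a probability measure with infinitely many constraints. arXiv:2302.14768.
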